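# The Sharp Constant in the Oracle Complexity of Power-Regularized Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of a convex function whose gradient is Hölder continuous of degree $\nu\in[0,1]$ and the $p$-th power of the Euclidean norm. Doikov (2022) bounded from below the residual of deterministic first-order methods on this problem. We extend his bound to methods that query many points per step, and we find its asymptotically exact constant for these methods, for all $\nu$ and all $p>2$. For cubic regularization with a Lipschitz gradient, the constant grows from about $2\cdot10^{-4}$ to about $10$. The gain in complexity is unbounded as $p\to1+\nu$. For $p=2$ and bounded solutions, the new constant is attained with one query per step. We also determine exactly when the worst-case residual is finite.

## 1. Introduction

The oracle complexity of a problem class is usually found first up to a constant factor, as in Nemirovski and Yudin (1983) or Guzmán and Nemirovski (2015). Exact constants are known for fewer classes. These include smooth convex functions (Kim and Fessler, 2016; Drori, 2017), smooth strongly convex functions (Drori and Taylor, 2022; Drori, 2026), and functions with bounded variation of subgradients (Zoll and Grimmer, 2026). All these results measure the error against an initial condition, such as the distance to a solution.

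In this work, the scale is set by a regularizer instead. We study the problem

$$
\min_{x\in\mathbb R^n}\Big\{F(x)=f(x)+\psi(x)\Big\},\qquad \psi(x)=\frac\sigma p\|x\|^p, \tag{1}
$$

where $p\ge2$, $\sigma>0$, the norm is Euclidean, and $f$ is convex and differentiable with

$$
\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu,\qquad x,y\in\mathbb R^n. \tag{2}
$$

Throughout, $\nu\in[0,1]$ and $\nu<p-1$. The case $\nu=1$, $p=3$ contains the subproblem of the Cubic Newton Method (Nesterov and Polyak, 2006). We write

$$
P=\frac p{p-1-\nu},\qquad \theta=\frac\nu{1+\nu}.
$$

Doikov (2022) proved that, for $n\ge T$, every deterministic $T$-step method has an instance with

$$
F(x_T)-F^*\ \ge\ \Big[\Big(\frac{p-1}p\Big)^{p-1}2^{1-2p}\Big]^{\frac{1+\nu}{p-1-\nu}}
\bigg(\frac{H}{\sigma^{\frac{1+\nu}p}\,T^{\frac{1+3\nu}2}}\bigg)^{P}. \tag{3}
$$

Restarted fast gradient methods have the same order in $T$ (Nemirovski and Nesterov, 1985; Roulet and d'Aspremont, 2017). Later, Berg Thomsen and Doikov (2024) obtained this order with quadratic $f$, and Bai and Bullins (2025) treated oracles of higher order. For smooth convex and smooth strongly convex problems, Obozov and Gasnikov (2026) found the order of the randomized complexity in every dimension. These works do not determine the constant in (3).

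**Algorithms.** A $T$-step algorithm of *width* $W$ submits $W$ points at each step and receives $f$ and $\nabla f$ at all of them. The points are deterministic functions of the answers from earlier steps. The result $x_T$ is a designated point of step $T$. Width one is the model of (3). The *risk* of an algorithm is the supremum of $F(x_T)-F^*$ over all convex $f$ satisfying (2).

**Results.** For $k\in[0,1]$, let

$$
m(A)=1-k^2(1-A)^2,\qquad v(A)=A^\theta\sqrt{m(A)},\qquad I(k)=\int_0^1\frac{dA}{v(A)}.
$$

Set $J=I(1)$ if $p=2$, and

$$
J=\max_{0\le k<1}\ I(k)\,\big(1-k^{2s}\big)^{\frac1{2s}},\qquad s=\frac p{p-2},\qquad\text{if }p>2. \tag{4}
$$

For real $T>0$, define

$$
r_T=\bigg(\frac{(J/\sqrt2)^{1+\nu}H}{\sigma\,T^{\frac{1+3\nu}2}}\bigg)^{\frac1{p-1-\nu}},
\qquad
\boxed{\ \varepsilon_T=\Big(\frac1{1+\nu}-\frac1p\Big)\sigma r_T^p\ }
$$

We prove that every algorithm of any width $W$ has risk at least $(1-o(1))\varepsilon_T$ when $n\ge WT$ (Theorem 4). For $p>2$ and any $\eta>0$, a width independent of $T$ and $n$ suffices to reach $(1+\eta)\varepsilon_T$. For $p=2$ and bounded solutions, width one suffices (Theorem 7).

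The table compares the constants. The decimal entries are numerical evaluations.

| Case | Order | Constant in (3) | Sharp constant |
|---|---|---|---|
| $\nu=1,\ p=3$ | $H^3/(\sigma^2T^6)$ | $1.9\cdot10^{-4}$ | $10.0$ |
| $\nu=1,\ p=4$ | $H^2/(\sigma T^4)$ | $3.3\cdot10^{-3}$ | $1.69$ |
| $\nu=0,\ p=2$ | $H^2/(\sigma T)$ | $1/16$ | $\pi^2/16$ |

The improvement is not bounded by a numerical factor. For width one, (3) underestimates the number of steps by a factor of order $P$, while the new bound is correct up to a universal constant (Corollary 8). For $p=2$ and $0<\nu<1$, the risk is infinite for every $T$ unless the size of the solution is restricted (Theorem 5).

**Techniques.** Like Guzmán and Nemirovski (2015) and Doikov (2022), we smooth a maximum of affine functions. We make two changes.

- Each new piece is *tilted* along the directions already revealed, so that it cancels the gradient of the regularizer. Triangular systems of slopes occur in Harvey et al. (2019), and related chains in Drori and Taylor (2022).
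- We integrate such functions over all smoothing scales, with a separate tilt at each scale. This avoids any asymptotic loss in the Hölder constant.

Section 2 describes one smoothed chain. Section 3 proves the lower bounds, and Section 4 gives the matching methods. Section 5 lists what remains open.

## 2. Local Smoothing

Let $e_1,\dots,e_T$ be orthonormal, and write $x^{(t)}=\langle e_t,x\rangle$. Given positive numbers $a_t,\gamma_t,\delta_t$, define the *tilts* by $c_1=0$ and

$$
c_ta_t=\gamma_{t-1}a_{t-1}-\gamma_ta_t-\delta_{t-1},\qquad 2\le t\le T. \tag{5}
$$

Put

$$
a=\sum_{t}a_te_t,\qquad c=\sum_tc_te_t,\qquad g_t=-\gamma_te_t-\sum_{j\le t}c_je_j .
$$

Equation (5) says that $\langle a,g_{t+1}-g_t\rangle=\delta_t$. Consider the convex functions

$$
G_t(x)=\max_{g\in\operatorname{conv}\{g_1,\dots,g_t\}}\Big\{\langle g,x-a\rangle-\frac12\|g\|^2\Big\},\qquad G=G_T. \tag{6}
$$

Thus $G_t$ is the Moreau envelope of $\max_{j\le t}\langle g_j,x-a\rangle$. It involves only the vectors $e_1,\dots,e_t$ of the frame. The next three lemmas are proved in the Appendix.

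**Lemma 1.** *The function $G$ is differentiable, $G(a)\le0$, and*

$$
\|\nabla G(x)-\nabla G(y)\|\le\min\Big\{\|x-y\|,\ \sqrt2\max_t\gamma_t+\|c\|\Big\}.
$$

*If $x^{(T)}\le0$, then $G(x)\ge\gamma_Ta_T+\langle c,a-x\rangle-\frac12(\gamma_T+\|c\|)^2$.*

If the offsets $\delta_t$ are large enough, a query cannot see the later pieces.

**Lemma 2.** *Suppose that $\delta_j\ge\gamma_j(\gamma_j+|c_j|)$ for all $j<T$. If*

$$
x^{(t)}\le0\qquad\text{and}\qquad x^{(j)}=0\quad\text{for all } j>t, \tag{7}
$$

*then $G(x)=G_t(x)$ and $\nabla G(x)=\nabla G_t(x)$.*

We pass to Hölder gradients by the classical representation of a concave modulus as a mixture of truncated linear ones.

**Lemma 3.** *For $0<\nu\le1$, there is a positive measure $\mu$ on $(0,\infty]$ such that, for all $\xi>0$,*

$$
\int\min\{\xi,\ell\}\,d\mu(\ell)=H\xi^\nu,\qquad
\frac12\int\min\{\xi,\ell\}^2\,d\mu(\ell)=\theta H\xi^{1+\nu}.
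$$

## 3. Lower Complexity Bound

**Theorem 4.** *For every $\eta\in(0,1)$ there are $T_0$ and $C$, depending only on $p,\nu,\eta$, with the following property. Let $T\ge T_0$, $W\ge1$ and $n\ge WT$. For any $T$-step algorithm of width $W$, there is a convex differentiable $f$ satisfying (2) such that*

$$
F(x_T)-F^*\ \ge\ (1-\eta)\,\varepsilon_T
\ =\ \frac{1-\eta}{(1+\nu)P}\bigg(\frac{(J/\sqrt2)^{1+\nu}H}{\sigma^{\frac{1+\nu}p}\,T^{\frac{1+3\nu}2}}\bigg)^{P},
$$

*and $\|x^*\|\le Cr_T$.*

**Proof.** Fix $\tau_0\in(0,1)$ and put $N=T/(1-\tau_0)$. Constants in $O(\cdot)$ depend only on $p,\nu,\tau_0$. The definition of $r_N$ is equivalent to

$$
NH\rho_N^{1+\nu}=\sigma r_N^p,\qquad\text{where}\quad \rho_N=\frac{Jr_N}{\sqrt2\,N^{3/2}}. \tag{8}
$$

Replacing $F(x)$ by $F(r_Nx)/(\sigma r_N^p)$, we may assume that $\sigma=r_N=1$.

*Step 1: a continuous profile.* If $p=2$, let $k=1$. Then $\nu<1$, so $I(1)$ is finite.

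If $p>2$, let $k$ be a maximizer in (4). It exists because $m(A)\ge\max\{A,1-k\}$ gives $I(k)\le2+\ln\frac1{1-k}$. It is positive because $I(k)-I(0)$ has order $k^2$ near zero, while $2s>2$.

Write $I=I(k)$ and $\lambda=(I/J)^2$. Define $A(\tau)$ and $u(\tau)$ by

$$
\int_0^{A(\tau)}\frac{dA}{v(A)}=I\tau,\qquad u(\tau)=\frac1{I\,v(A(\tau))}.
$$

Both functions are smooth and positive on $[\tau_0,1]$, and $A(1)=1$. Differentiation gives $A'u=1$ and, with $m=m(A(\tau))$,

$$
-u'=\frac\theta A+\frac{k^2(1-A)}m,\qquad (Au)'=1-\theta-\frac{k^2A(1-A)}m. \tag{9}
$$

For $1\le t\le T$, let $\tau_t=\tau_0+t/N$ and $A_t=A(\tau_t)$, and set

$$
\boxed{\ a_t=\big(\lambda N\,m(A_t)\big)^{-1/2},\qquad \ell_t=\rho_NA_t^{\theta-1}\ }
$$

By (8),

$$
\frac{H\ell_t^\nu a_t}{\sqrt2}=u(\tau_t),\qquad H\ell_t^{1+\nu}=\frac1{NA_t}. \tag{10}
$$

The numbers $a_t$ have order $N^{-1/2}$, and the numbers $\ell_t$ have order $N^{-3/2}$. In each sequence, consecutive terms have ratio $1+O(1/N)$.

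*Step 2: the objective.* For each $\ell\in(0,\infty]$, let $G^\ell$ be the function (6) with the above $a_t$ and with

$$
\boxed{\ \gamma_t^\ell=\frac{\min\{\ell_t,\ell\}}{\sqrt2},\qquad \delta_t^\ell=\big(1+N^{-1/2}\big)\big(\gamma_t^\ell\big)^2\ }
$$

Denote its tilts by $c_t^\ell$. Uniformly in $\ell$ and $t$, we have $\gamma^\ell_{t-1}/\gamma^\ell_t=1+O(1/N)$ and $\gamma^\ell_t/a_t=O(1/N)$. Hence (5) yields

$$
|c_t^\ell|=O(\gamma_t^\ell/N),\qquad \|c^\ell\|=O\big(\gamma_T^\ell/\sqrt N\big). \tag{11}
$$

So, for large $T$, Lemma 2 applies to all $G^\ell$ at once. By Lemma 1, there is $\kappa=1+O(N^{-1/2})$, independent of $\ell$, such that

$$
\|\nabla G^\ell(x)-\nabla G^\ell(y)\|\le\kappa\min\{\|x-y\|,\ell\}. \tag{12}
$$

For $\nu>0$, take $\mu$ from Lemma 3. For $\nu=0$, let $\mu$ be the mass $HN^2$ at $\ell=N^{-2}$; in this case $H=O(\sqrt N)$. In both cases $\int\min\{\xi,\ell\}\,d\mu\le H\xi^\nu$ for all $\xi>0$. For large $T$, (10) gives

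$$
a_t\int\gamma_t^\ell\,d\mu=u(\tau_t),\qquad \int\delta_t^\ell\,d\mu=\frac\theta{NA_t}+O(N^{-3/2}). \tag{13}
$$

We take

$$
\boxed{\ f(x)=\frac1\kappa\int G^\ell(x)\,d\mu(\ell)\ }
$$

We have $\|\nabla G^\ell\|=O(\gamma_T^\ell)$ and $|G^\ell(a)|=O((\gamma_T^\ell)^2)$. Thus the integral converges and may be differentiated under the integral sign. The function $f$ is convex, and (12) implies (2).

*Step 3: the resisting oracle.* Only the frame remains to be chosen. Start with $V_0=\{0\}$. When the algorithm submits the points of step $t$, take a subspace $V_t\supset V_{t-1}$ of dimension $Wt$ that contains them.

The space $V_t\cap V_{t-1}^\perp$ has dimension $W$, so it contains a unit vector $e_t$ orthogonal to $W-1$ of these points. Choose its sign so that its inner product with the remaining point is nonpositive. Answer with the values and gradients of $\kappa^{-1}\int G_t^\ell\,d\mu$.

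All later frame vectors are orthogonal to $V_t$, so every point of step $t$ satisfies (7). By Lemma 2, all answers agree with the final function $f$.

*Step 4: the residual.* Let $c=\int c^\ell\,d\mu$ and $q=p/(p-1)$. Lemma 1 gives $F^*\le\psi(a)$ and

$$
f(x_T)\ge\kappa^{-1}\big[u(1)+\langle c,a-x_T\rangle-O(1/N)\big].
$$

By Young's inequality,

$$
F(x_T)-F^*\ge\frac{u(1)+\langle c,a\rangle-O(1/N)}\kappa-\frac{\|a\|^p}p-\frac{\|c/\kappa\|^q}q. \tag{14}
$$

Integrate (5) over $\ell$, and use (13) and (9). For $t\ge2$ we obtain

$$
c_ta_t=u(\tau_{t-1})-u(\tau_t)-\frac\theta{NA_{t-1}}+O(N^{-3/2})
=\frac{k^2(1-A_t)}{N\,m(A_t)}+O(N^{-3/2}).
$$

Put $Y=\int_{\tau_0}^1k^2(1-A)^2m^{-1}\,d\tau$. As $T\to\infty$, Riemann sums give

$$
\|a\|^2\to\frac{1-\tau_0+Y}\lambda,\qquad \|c\|^2\to\lambda k^2Y,\qquad
\langle c,a\rangle\to\int_{\tau_0}^1\frac{k^2(1-A)}m\,d\tau .
$$

Integrating the second identity in (9) and dropping the term $A(\tau_0)u(\tau_0)>0$, we get

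$$
u(1)+\lim_{T\to\infty}\langle c,a\rangle\ge(1-\theta)(1-\tau_0)+Y .
$$

Therefore the limit of the right-hand side of (14) is at least

$$
\frac{1-\tau_0}{1+\nu}+Y-\frac1p\Big(\frac{1-\tau_0+Y}\lambda\Big)^{p/2}-\frac1q\big(\lambda k^2Y\big)^{q/2}. \tag{15}
$$

For $p=2$ we have $k=\lambda=1$, and (15) equals $(1-\tau_0)\big(\frac1{1+\nu}-\frac12\big)$.

For $p>2$, let $\tau_0\to0$. Differentiating $I(\cdot)$ under the integral sign shows that $Y$ tends to $Y_0=kI'(k)/I(k)$. Stationarity in (4) gives $Y_0=k^{2s}/(1-k^{2s})$. Since $\lambda^s=1/(1-k^{2s})$, this means

$$
1+Y_0=\lambda^s,\qquad Y_0=(\lambda k^2)^s .
$$

Moreover, $(s-1)p/2=(s+1)q/2=s$. Hence (15) tends to

$$
\frac1{1+\nu}+Y_0-\frac{1+Y_0}p-\frac{Y_0}q=\frac1{1+\nu}-\frac1p .
$$

In the original units, the residual is multiplied by $\sigma r_N^p$. The ratio $r_N/r_T$ is a fixed power of $1-\tau_0$. Choosing first $\tau_0$ small and then $T_0$ large proves the bound on the residual.

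*Step 5: the size of the solution.* In (6), take $g$ to be the mean of $g_1^\ell,\dots,g_T^\ell$. By (11), its norm is $O(\gamma_T^\ell/\sqrt N)$. By (13), it follows that $f(x)\ge-O(1)(1+\|x-a\|)$. Together with $F(x^*)\le\psi(a)=O(1)$, this gives $\|x^*\|=O(1)$, which is $O(r_T)$ in the original units. ∎

### Finiteness of the risk

For small $T$, and for $p=2$, instances with a distant solution can be much worse. We use the growth bound

$$
F(x)-F^*\ \ge\ D_\psi(x)\ \ge\ \max\Big\{\frac\sigma2\|x^*\|^{p-2}\|x-x^*\|^2,\ \frac{2^{2-p}\sigma}p\|x-x^*\|^p\Big\}, \tag{16}
$$

where $D_\psi(x)=\psi(x)-\psi(x^*)-\langle\nabla\psi(x^*),x-x^*\rangle$. The first term of the maximum comes from the convexity of $\psi$ as a function of $\|x\|^2$. The second is the uniform convexity of $\psi$ (Doikov and Nesterov, 2021, Lemma 2.5).

**Theorem 5.** *Let $T\ge2$ and $\Omega=p-2(p-1-\nu)(1+\nu+\dots+\nu^{T-2})$.*

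*(a) If $\Omega>0$ and $n\ge WT$, every $T$-step algorithm of width $W$ has infinite risk.*

*(b) If $\Omega\le0$, some $T$-step algorithm of width one has finite risk, bounded independently of $n$.*

For $p=2$ we have $\Omega=2\nu^{T-1}$, so (a) applies to every $T$ when $0<\nu<1$. For $p>2$, part (b) applies to all large $T$. The proof of (a) uses a power chain of the kind found in Nesterov (2018) and Bai and Bullins (2025).

**Proof.** Define $\omega_1=1$ and $\omega_{t+1}=\nu\omega_t-(p-2)$. Then $\omega_t-\omega_{t+1}=(p-1-\nu)\nu^{t-1}\ge0$, and $\Omega=p-2+2\omega_T$.

(a) Here $\nu>0$. Let $r\ge1$, $\lambda=\sigma r^{p-2}$ and $H'=H/(2T)$. Starting from $a_T>0$, define $a_{T-1}<\dots<a_1$ by

$$
H'(a_{t-1}-a_t)^\nu=\lambda\sum_{j\ge t}a_j .
$$

By continuity, we can choose $a_T$ so that $\sum_ta_t^2=r^2$. The convex function

$$
f(x)=-\lambda\Big(\sum_ta_t\Big)x^{(1)}+\frac{H'}{1+\nu}\sum_{t<T}\big[x^{(t)}-x^{(t+1)}\big]_+^{1+\nu}
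$$

satisfies (2). At $a=\sum_ta_te_t$ its gradient is $-\lambda a$, so $x^*=a$.

At a point satisfying (7), the summands with index at least $t$ vanish together with their gradients. So the resisting oracle of Step 3 applies and ensures $x_T^{(T)}\le0$. By (16), the residual is at least $\lambda a_T^2/2$.

We have $a_1\ge r/\sqrt T$ and

$$
a_t\ge\min\Big\{\frac{a_{t-1}}2,\ \frac{H'}{\lambda T}\Big(\frac{a_{t-1}}2\Big)^\nu\Big\}.
$$

By induction, $a_t/r^{\omega_t}$ is bounded away from zero for $r\ge1$. The residual is therefore at least a constant times $r^\Omega$, and $r$ is arbitrary.

(b) Let $x_1=0$, and define $x_{t+1}$ by $\nabla\psi(x_{t+1})=-\nabla f(x_t)$. Put $r=\|x^*\|$ and $d_t=\|x_t-x^*\|$. Then

$$
D_\psi(x_{t+1})\le\langle\nabla f(x^*)-\nabla f(x_t),x_{t+1}-x^*\rangle\le Hd_t^\nu d_{t+1}.
$$

Consequently $F(x_T)-F^*\le Hd_T^{1+\nu}+Hd_{T-1}^\nu d_T$.

If $r\le1$, the second term in (16) bounds all $d_t$ by constants. If $r\ge1$, the first term gives $d_t=O(r^{\omega_t})$. The residual is then $O(r^{\nu\omega_{T-1}+\omega_T})=O(r^\Omega)=O(1)$. ∎

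## 4. Matching Upper Bound

Following the inexact-smoothness approach of Devolder et al. (2014) and Zoll and Grimmer (2026), define

$$
E(L)=\sup_{\xi\ge0}\Big\{\frac H{1+\nu}\xi^{1+\nu}-\frac L2\xi^2\Big\}.
$$

Let $g=\nabla f(x)$ and $g'=\nabla f(x')$. For every $z$,

$$
f(x')+\langle g',z-x'\rangle\le f(z)\le f(x)+\langle g,z-x\rangle+\frac L2\|z-x\|^2+E(L).
$$

Taking $z=x-(g-g')/L$ gives

$$
f(x')-f(x)\le\langle g',x'-x\rangle-\frac1{2L}\|g-g'\|^2+E(L). \tag{17}
$$

We first treat quadratic regularizers, allowing different coefficients at the output and at the comparison point. The scheme is a variant of the Optimized Gradient Method of Kim and Fessler (2016). For $\nu=1$, Drori (2026) obtains exact guarantees of a related form.

**Lemma 6.** *Let $0<\lambda'<\lambda$, $k=\sqrt{\lambda'/\lambda}$, and let $L>0$ satisfy $E(L)<\infty$. There is an $M$-step algorithm of width one, with*

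$$
M\le I(k)\sqrt{\frac L{2\lambda}}+\ln\max\Big\{1,\frac L{\lambda-\lambda'}\Big\}+3,
$$

*such that, for all $x\in\mathbb R^n$,*

$$
f(x_M)+\frac{\lambda'}2\|x_M\|^2\le f(x)+\frac\lambda2\|x\|^2+M\,E(L). \tag{18}
$$

**Proof.** *Weights.* Put $h=\sqrt{2\lambda/L}$, $A_0=0$, $A_1=\min\{1,(\lambda-\lambda')/L\}$, and

$$
A_t=\min\{1,\ A_{t-1}+h\,v(A_{t-1})\},\qquad t\ge2 .
$$

Let $M-1$ be the first index with $A_{M-1}=1$. The function $v(A)$ is nondecreasing, and $v(A)/A$ is nonincreasing. So for $2\le t\le M-2$,

$$
\int_{A_{t-1}}^{A_t}\frac{dA}{v(A)}\ge h\frac{A_{t-1}}{A_t}\ge h\Big(1-\ln\frac{A_t}{A_{t-1}}\Big).
$$

Summing gives the bound on $M$.

Let $\alpha_t=A_t-A_{t-1}$. Let $\beta_0=\beta_M=0$, and $\beta_t=A_t^{2\theta}/L$ for $0<t<M$. Then

$$
\alpha_t^2\le\lambda\big[\beta_{t-1}m(A_t)+\beta_tm(A_{t-1})\big],\qquad 1\le t\le M. \tag{19}
$$

For $t=1$, this follows from $A_1^{2-2\theta}\le(\lambda-\lambda')/L$. For $1<t<M$, the right-hand side is at least $h^2v(A_{t-1})^2$. Finally, $\alpha_M=0$.

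Introduce

$$
B_t=\begin{pmatrix}\lambda&A_t-1\\ A_t-1&1/\lambda'+\beta_t\end{pmatrix}\succ0,\qquad
b_t=\begin{pmatrix}\alpha_t\\ \beta_t\end{pmatrix}.
$$

Direct expansion gives

$$
\lambda'\det(B_t)\big(\beta_{t-1}+\beta_t-b_t^\top B_t^{-1}b_t\big)
=\lambda\big[\beta_{t-1}m(A_t)+\beta_tm(A_{t-1})\big]+\lambda\lambda'\beta_{t-1}\beta_t-\alpha_t^2 .
$$

Thus (19) implies

$$
b_t^\top B_t^{-1}b_t\le\beta_{t-1}+\beta_t. \tag{20}
$$

*Method.* Set $x_0=\hat x_0=\hat y_0=g_0=0$. For $t=1,\dots,M$, compute

$$
\boxed{\begin{aligned}
A_tx_t&=A_{t-1}x_{t-1}+\alpha_t\hat x_{t-1}-\beta_{t-1}(g_{t-1}+\hat y_{t-1}),\\
g_t&=\nabla f(x_t),\qquad w_t=g_t+\hat y_{t-1},\\
(\hat x_t,\hat y_t)&=(\hat x_{t-1},\hat y_{t-1})-(B_t^{-1}b_t)\otimes w_t .
\end{aligned}}
$$

Here $(z_1,z_2)^\top\otimes w$ denotes the pair $(z_1w,z_2w)$.

*Analysis.* A change of variable in the definition of $E$ shows that $A\,E(LA^{1-2\theta})=E(L)$. For $t\ge2$, apply (17) to the pair $(x_{t-1},x_t)$ with parameter $A_{t-1}/\beta_{t-1}$, and multiply by $A_{t-1}$. For $t\ge1$, add the inequality $\alpha_t(f(x_t)-f(x))\le\alpha_t\langle g_t,x_t-x\rangle$. After summation we get, for any $x$ and $y$,

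$$
\begin{aligned}
&f(x_M)-f(x)+\langle y,x_M-x\rangle-M\,E(L)\\
&\qquad\le\sum_{t=1}^M\Big[\langle g_t+y,\ A_tx_t-A_{t-1}x_{t-1}-\alpha_tx\rangle-\frac{\beta_{t-1}}2\|g_t-g_{t-1}\|^2\Big].
\end{aligned}
\tag{21}
$$

Write $\xi_t=x-\hat x_{t-1}$ and $\zeta_t=y-\hat y_{t-1}$. By the first line of the method, the $t$-th summand equals

$$
-\alpha_t\langle w_t+\zeta_t,\xi_t\rangle-\frac{\beta_{t-1}}2\Big(\|w_t\|^2-\|\zeta_t\|^2+\|g_{t-1}+y\|^2\Big).
$$

Shift the index in the last term, using $\beta_0=\beta_M=0$. The sum becomes $-\sum_t\Gamma_t$, where

$$
\Gamma_t=\alpha_t\langle w_t+\zeta_t,\xi_t\rangle+\frac{\beta_{t-1}}2\big(\|w_t\|^2-\|\zeta_t\|^2\big)+\frac{\beta_t}2\|w_t+\zeta_t\|^2 .
$$

Consider the nonnegative quadratic form associated with $B_t$:

$$
Q_t(\xi,\zeta)=\frac\lambda2\|\xi\|^2-(1-A_t)\langle\xi,\zeta\rangle+\frac12\Big(\frac1{\lambda'}+\beta_t\Big)\|\zeta\|^2 .
$$

Completing the square and using (20), we obtain

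$$
\begin{aligned}
Q_{t-1}(\xi_t,\zeta_t)+\Gamma_t
&=Q_t(\xi_t,\zeta_t)+\langle w_t,\alpha_t\xi_t+\beta_t\zeta_t\rangle+\frac{\beta_{t-1}+\beta_t}2\|w_t\|^2\\
&\ge Q_t(\xi_{t+1},\zeta_{t+1}).
\end{aligned}
$$

Hence the right-hand side of (21) is at most $Q_0(x,y)$. The choice $y=\lambda'x_M$ gives (18). ∎

We also need a standard property of the composite Fast Gradient Method (Nesterov, 2015). Given $H$, $\nu$ and a point within distance $R$ of $x^*$, it reaches residual $\Delta$ after at most

$$
C_0\Big[1+\big(HR^{1+\nu}/\Delta\big)^{\frac2{1+3\nu}}\Big] \tag{22}
$$

oracle calls, where $C_0$ is a universal constant.

**Theorem 7.** *Fix $\eta>0$. The following statements hold for all sufficiently large $T$, uniformly in $n$.*

*(a) If $p>2$, there is a $T$-step algorithm of width $W=W(p,\nu,\eta)$ with risk at most $(1+\eta)\varepsilon_T$.*

*(b) If $p=2$ and $D>0$ is fixed, there is a $T$-step algorithm of width one with residual at most $(1+\eta)\varepsilon_T$ whenever $\|x^*\|\le D$. For $\nu=0$, no bound on $x^*$ is needed.*

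Since $r_T\to0$, the instances of Theorem 4 satisfy $\|x^*\|\le D$ for large $T$. So both parts match the lower bound.

**Proof.** We construct algorithms with $N+O(\log N)$ steps and residual at most $(1+\eta/2+o(1))\varepsilon_N$. It then suffices to take $N=T-O(\log T)$. Put

$$
\lambda_0=\sigma r_N^{p-2},\qquad L=2\lambda_0N^2/J^2 .
$$

By (8), $NH\rho_N^{1+\nu}=NL\rho_N^2=\sigma r_N^p$. So the supremum defining $E(L)$ is attained at $\rho_N$, and

$$
N\,E(L)=\Big(\frac1{1+\nu}-\frac12\Big)\sigma r_N^p. \tag{23}
$$

(b) Apply Lemma 6 with $\lambda'=\sigma$ and $\lambda=\sigma+\varepsilon_N/(ND^2)$. Since $I(k)\le J$, we have $M\le N+O(\log N)$. By (18) and (23), the residual is at most $(1+o(1))\varepsilon_N$.

For $\nu=0$, the point $-\nabla f(0)/\sigma$ lies within $H/\sigma$ of $x^*$. We move the origin there. Recentering the quadratic regularizer changes $f$ only by a known affine function, which preserves (2).

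(a) Define

$$
\chi(\lambda)=\Big(\frac12-\frac1p\Big)\sigma\Big(\frac\lambda\sigma\Big)^s,\qquad
\psi_\lambda(x)=\frac\lambda2\|x\|^2-\chi(\lambda).
$$

Then $\psi_\lambda\le\psi$ for all $\lambda\ge0$. The two functions have the same value and gradient at $x$ when $\lambda=\sigma\|x\|^{p-2}$. We execute several runs of width one in parallel and combine their results.

*A run for distant solutions.* Let $K\ge1$ be a constant to be chosen. Theorem 5(b) provides, in $O(1)$ steps, a point with residual at most $2^{j_0}\varepsilon_N$, where $j_0=O(\log N)$.

Suppose that $\|x^*\|\ge Kr_N$. By (16), residual at most $2^j\varepsilon_N$ implies distance to $x^*$ at most

$$
R_j=C_1r_N\min\big\{2^{j/p},\ 2^{j/2}K^{1-p/2}\big\}.
$$

For $j=j_0,\dots,1$, restart the Fast Gradient Method with radius $R_j$ and target $2^{j-1}\varepsilon_N$. After each restart, keep the best point found. By (22), the total number of steps is at most

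$$
O(\log N)+C_2N\sum_{j\ge1}\min\big\{2^{-j/P},\ K^{1-p/2}\big\}^{\frac2{1+3\nu}},
$$

where $C_1,C_2$ depend only on $p,\nu$. The series tends to zero as $K\to\infty$. We fix $K=K(p,\nu)$ so that the second term is at most $N$.

The result $z_0$ has residual at most $\varepsilon_N$ if $\|x^*\|\ge Kr_N$. When $2^j\ge K^p$, the first entry of the minimum determines $R_j$, and this radius is valid for every instance. Hence we always have

$$
F(z_0)-F^*\le K^p\varepsilon_N .
$$

By (16), there is $\Lambda=\Lambda(p,\nu)$ such that

$$
\|x^*\|<Kr_N\quad\text{and}\quad F(z)\le F(z_0)\qquad\Longrightarrow\qquad\sigma\|z\|^{p-2}\le\Lambda\lambda_0. \tag{24}
$$

*Runs on a grid.* Choose $0=\lambda'_0<\lambda'_1<\dots<\lambda'_{W-1}=\Lambda\lambda_0$ with

$$
\chi(\lambda'_j)-\chi(\lambda'_{j-1})\le\eta\varepsilon_N/2 .
$$

The number $W$ and the ratios $\lambda'_j/\lambda_0$ can be taken to depend only on $p,\nu,\eta$.

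For $j\ge1$, apply Lemma 6 with $\lambda'=\lambda'_j$ and $\lambda=\big((\lambda'_j)^s+\lambda_0^s\big)^{1/s}$. Then $\lambda_0/\lambda=(1-k^{2s})^{1/s}$, and (4) gives

$$
I(k)\sqrt{\frac L{2\lambda}}=\frac NJ\,I(k)\big(1-k^{2s}\big)^{\frac1{2s}}\le N .
$$

So the run takes at most $N+O(\log N)$ steps. Since $\chi(\lambda)-\chi(\lambda'_j)=\chi(\lambda_0)$, its result $z_j$ satisfies, by (18) and (23),

$$
f(z_j)+\psi_{\lambda'_j}(z_j)\le f(x^*)+\psi_\lambda(x^*)+\chi(\lambda_0)+M\,E(L)\le F^*+(1+o(1))\varepsilon_N. \tag{25}
$$

*Combination.* Using the values $f(z_j)$, find a minimizer $\pi$ over the simplex of

$$
\Phi(\pi)=\sum_{j=0}^{W-1}\pi_jf(z_j)+\psi\Big(\sum_{j=0}^{W-1}\pi_jz_j\Big).
$$

Return $z=\sum_j\pi_jz_j$. We have $F(z)\le\Phi(\pi)\le F(z_0)$, which settles the case $\|x^*\|\ge Kr_N$.

Otherwise, (24) shows that $\bar\lambda=\sigma\|z\|^{p-2}$ lies in some interval $[\lambda'_{j-1},\lambda'_j]$. Replacing $\psi$ by $\psi_{\bar\lambda}$ in $\Phi$ preserves convexity, as well as the value and the gradient at $\pi$. So $\pi$ also minimizes the modified function. Comparison with the $j$-th vertex gives

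$$
F(z)\le\Phi(\pi)\le f(z_j)+\psi_{\bar\lambda}(z_j)\le f(z_j)+\psi_{\lambda'_j}(z_j)+\frac\eta2\varepsilon_N .
$$

Now (25) completes the proof. ∎

Let us return to width one. Inequality (3) gives a complexity bound of order

$$
K_\varepsilon=\bigg(\frac H{\sigma^{\frac{1+\nu}p}\,\varepsilon^{1/P}}\bigg)^{\frac2{1+3\nu}},
$$

with a coefficient that is bounded uniformly in $p$ and $\nu$. The correct coefficient has order $P$.

**Corollary 8.** *There are universal constants $c,C>0$ such that the following holds for all $p>2$, $\nu\in[0,1]$ and all sufficiently small $\varepsilon$. In dimension $n\ge CPK_\varepsilon$, the least number of steps of a width-one algorithm with risk at most $\varepsilon$ lies between $cPK_\varepsilon$ and $CPK_\varepsilon$.*

**Proof.** Put $z=1-k(1-A)$. Then $\max\{A,1-k\}\le z$ and $m(A)\le2z$. Therefore $v(A)\le\sqrt2\,z\,(1-k)^{\theta-1/2}$. Using also $1-k^{2s}\ge1-k$, we obtain

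$$
J\ \ge\ \max_{0<k<1}\frac1{\sqrt2}(1-k)^{\frac1{1+\nu}-\frac1p}\ln\frac1{1-k}\ =\ \frac{(1+\nu)P}{\sqrt2\,e}.
$$

The equation $\varepsilon_T=2\varepsilon$ has the solution

$$
T=K_\varepsilon\,\big(J/\sqrt2\big)^{\frac{2(1+\nu)}{1+3\nu}}\big(2(1+\nu)P\big)^{-\frac2{(1+3\nu)P}}.
$$

The first exponent lies in $[1,2]$, we have $J\ge I(0)\ge1$, and the last factor is bounded below by a universal constant. So Theorem 4 with $\eta=1/2$ gives the lower estimate.

For the upper estimate, start with Theorem 5(b) and halve the residual by restarts. By (16), residual $\Delta$ implies distance at most $3(\Delta/\sigma)^{1/p}$. By (22), passing from $2^j\varepsilon$ to $2^{j-1}\varepsilon$ costs at most a universal multiple of $1+2^{-j/(2P)}K_\varepsilon$ steps. The total is $O(PK_\varepsilon)+O_{p,\nu}(\log K_\varepsilon)$. ∎

## 5. Discussion

For deterministic methods with parallel queries, the asymptotic minimax risk of problem (1) is $\varepsilon_T$ for all $p>2$ and $\nu\in[0,1]$. Once the width is a large constant, further queries per step give almost no gain in high dimension.

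The parameter $k$ in (4) measures the tilt of the worst-case function. The value $k=0$ corresponds to zero total tilt, where the regularizer acts only through the size of the solution. It would give $1+\nu$ in place of $J$, and it is never optimal.

Three questions remain open.

- For $p>2$, we do not know whether width one attains the constant. Corollary 8 settles this case up to a universal factor in the number of steps. Our method uses the extra width because the norm of its output is not known in advance.
- The constant is asymptotic in $T$. For a fixed $T$, we have determined only whether the risk is finite.
- We have not treated randomized algorithms or non-Euclidean regularizers.

## Appendix A. Properties of Local Smoothing

### A.1. Proof of Lemma 1

The maximizer in (6) is unique: it is the projection of $x-a$ onto $\operatorname{conv}\{g_1,\dots,g_t\}$. Hence $G_t$ is differentiable, and this projection is its gradient. Projections are nonexpansive, and $\|g_i-g_j\|\le\sqrt2\max_t\gamma_t+\|c\|$ for all $i,j$. This proves the estimate for the gradients.

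The inequality $G(a)\le0$ is immediate from (6). For the last claim, substitute $g=g_T=-\gamma_Te_T-c$ into (6). ∎

### A.2. Proof of Lemma 2

Let $g=\nabla G_t(x)=\sum_{j\le t}\pi_jg_j$, where $\pi$ lies in the simplex. By the characterization of projections,

$$
\langle x-a-g,\ g_j-g\rangle\le0,\qquad j\le t. \tag{26}
$$

Now let $j>t$. The coordinates of $x-g$ with index above $t$ vanish. Among the first $t$ coordinates of $g_j-g_t$, only the $t$-th is nonzero, and it equals $\gamma_t$. Since $g^{(t)}=-\pi_t(\gamma_t+c_t)$ and $x^{(t)}\le0$,

$$
\langle x-g,\ g_j-g_t\rangle=\gamma_t\big(x^{(t)}-g^{(t)}\big)\le\gamma_t(\gamma_t+|c_t|)\le\sum_{i=t}^{j-1}\delta_i=\langle a,\ g_j-g_t\rangle .
$$

Adding (26) for the index $t$ shows that (26) holds for $j$ as well. So $g$ is also the projection of $x-a$ onto the convex hull of all $T$ vectors. Therefore the values and the gradients of $G$ and $G_t$ coincide at $x$. ∎

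### A.3. Proof of Lemma 3

For $\nu=1$, take the mass $H$ at $\ell=\infty$. For $0<\nu<1$, take $d\mu=H\nu(1-\nu)\ell^{\nu-2}\,d\ell$. Splitting each integral at $\ell=\xi$ gives

$$
\int\min\{\xi,\ell\}\,d\mu=H\nu(1-\nu)\Big(\frac1\nu+\frac1{1-\nu}\Big)\xi^\nu=H\xi^\nu,
$$

$$
\int\min\{\xi,\ell\}^2\,d\mu=H\nu(1-\nu)\Big(\frac1{1+\nu}+\frac1{1-\nu}\Big)\xi^{1+\nu}=2\theta H\xi^{1+\nu}.\qquad ∎
$$
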